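# Recession Directions and the Number of Faces of Convex Hulls of Integer Points in Unbounded Convex Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the arithmetic of the recession direction of an unbounded convex set affects the convex hull of its integer points. We consider epigraphs of convex functions that are asymptotically homogeneous of degree $p>1$, with positive definite limiting Hessian, and whose recession direction is an arbitrary unit vector $r$. For every $r$ we determine, up to constant factors, the number of vertices of the integer hull within distance $R$ of the origin. The order of growth is independent of $r$ when $p\le 2$. When $p>2$ it is governed by the rational subspaces that approximate $r$, and it can oscillate between different powers of $R$. We then give a necessary and sufficient Diophantine condition on $r$ for the face numbers of all such sets to obey a universal asymptotic formula. For paraboloids, the condition is that the coordinates of $r$ are linearly independent over $\mathbb Q$.

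## 1 Introduction

Dey and Morán [8] studied when $\operatorname{conv}(K\cap\mathbb Z^n)$ is closed, and when it is a polyhedron, for a closed convex set $K$. Two of their examples are the parabolic region $x_2\ge x_1^2$ and a rotated copy of it with an irrational axis. Their results treat the two alike. Both hulls are closed, because the sets are strictly convex. Neither is a polyhedron, because the sets are not *thin*: some linear function is unbounded on them although it vanishes on the recession cone. This suggests a question. *When closedness and polyhedrality do not depend on the recession direction, does the arithmetic of that direction still determine how many faces the hull has?*

Earlier counts of faces mostly concern hulls with finitely many of them. Andrews [2] bounded the number of vertices of a lattice polytope in terms of its volume. Bárány and Larman [5] found the order of all face numbers of the integer hull of a large ball. Balog and Deshouillers [4] obtained an asymptotic formula for discs after averaging over the radius, and Bárány and Matoušek [6] estimated the expected number of vertices for a randomly placed lattice. Recent papers [1, 3] find the order of the number of vertices for the thin set $\{x>0,\ xy\ge N\}$. Rote, Rüber and Saghafian [14] analyze the convex layers of parabolas with a rational axis. We know of no corresponding count for a fixed curved set with an irrational recession direction.

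We work with the sets of *order $p$ and axis $r$* of Definition 2.1. They include all elliptic paraboloids and all rotations of $\{y\ge\|x\|^p\}$, $p>1$. The paper has two parts.

In the first part (Section 2), we determine the order of growth of the number of vertices for every axis (Theorem 2.1). For $p>2$ and an algebraic axis, the growth exponent determines the dimension of the smallest rational subspace containing the axis (Corollary 2.1). For $p>2$ and an irrational axis in the plane, we express the lower growth exponent through the irrationality exponent of the slope (Corollary 2.2).

In the second part (Section 3), we characterize the axes for which the face numbers of all sets of order $p$ are asymptotic to universal constants times an affine surface area (Theorem 3.1). The parabola is the critical case. Every axis qualifies for $p<2$, exactly the totally irrational axes qualify for $p=2$, and a sharp Diophantine condition appears for $p>2$. Section 4 contains some remarks.

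Several ideas are borrowed. Counting vertices in small caps follows [5]. Expressing approximation properties through deformed lattices is Dani's correspondence [7]. The combination of non-divergence and mixing follows Kleinbock and Weiss [12]. The use of Ratner's theorem to pass from lattices to affine lattices follows Elkies and McMullen [9].

## 2 Order of growth of the number of vertices

Let $n\ge2$ and $d=n-1$. Let $N_k(K,R)$ be the number of $k$-dimensional faces of $\operatorname{conv}(K\cap\mathbb Z^n)$ contained in the ball $B(0,R)$. The letters $c,C$ denote positive constants that may change from line to line. We write $f\asymp f'$ if $f/f'$ lies between two positive constants, depending on $K$, for all large $R$.

Fix a unit vector $r$. We write points as $z=(x,y)$, where $y=\langle z,r\rangle$ and $x\in r^\perp\cong\mathbb R^d$. These coordinates need not be related to $\mathbb Z^n$. For a rational subspace $V$, let $H(V)=\det(V\cap\mathbb Z^n)\ge 1$ be its height and let $\sigma(V)=\operatorname{dist}(r,V)$. Only finitely many rational subspaces have height below a given bound.

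**Definition 2.1.** Let $p>1$. A set $K$ has *order $p$ and axis $r$* if $K=\{y\ge g(x)\}$, where:

1. $g:\mathbb R^d\to\mathbb R$ is convex, and is $C^2$ outside a bounded set;
2. as $s\to\infty$, the functions $s^{-p}g(sx)$ converge in $C^2_{\rm loc}(\mathbb R^d\setminus\{0\})$ to a function $g_\infty$ whose Hessian is positive definite on $\mathbb R^d\setminus\{0\}$.

The function $g_\infty$ is homogeneous of degree $p$, and it is positive away from $0$ by Euler's identity. The recession cone of $K$ is the ray through $r$. All proper exposed faces of $K$ are bounded, and $K$ is not thin. By [8, Theorems 2.3 and 3.1], its integer hull is closed and is not a polyhedron, whatever $r$ is. The following example shows how much else depends on $r$.

**Example 2.1.** Let $K=\{y\ge x^4\}\subseteq\mathbb R^2$.

1. If $r=(0,1)$, the vertices are the points $(i,i^4)$, so $N_0(K,R)\sim2R^{1/4}$.
2. If $r$ has slope $\sqrt2$, we will see that $N_0(K,R)$ is asymptotic to a constant times $R^{5/12}$.
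3. If the slope is a Liouville number, we will see that $\log N_0(K,R)/\log R$ has lower limit $1/4$ and upper limit $5/12$.

For a rational subspace $V$ of dimension $m\ge1$, put
$$D_V(R)=H(V)\max\{R^{-m/p}\sigma(V),\ R^{-1-(m-1)/p}\}.$$
The main result of this section is the following.

**Theorem 2.1.** *Let $K\subseteq\mathbb R^n$ have order $p$ and axis $r$. Then*
$$N_0(K,R)\asymp R^{1+(n-1)/p}\,\min_V D_V(R)^{2/(\dim V+1)},$$
*where $V$ ranges over all nonzero rational subspaces, including $\mathbb R^n$.*

A fixed $m$-dimensional rational subspace containing $r$ contributes a term of order $R^{\beta_m}$, where
$$\beta_m=1+\frac{n-3}{p}-\frac{2(p-2)}{p(m+1)}.\qquad\text{In particular,}\quad \beta_n=\frac{n-1}{n+1}\Big(1+\frac{n-1}{p}\Big).$$
No $m$-dimensional subspace contributes less than $R^{\beta_m}$. If $p\le2$, then $\beta_m\ge\beta_n$ for all $m$, so $N_0(K,R)\asymp R^{\beta_n}$ for every axis. If $p>2$, then $\beta_1<\dots<\beta_n$.

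### 2.1 Rescaling and preliminary results

For a lattice $\Lambda\subseteq\mathbb R^n$ and $1\le m\le n$, let $\delta_m(\Lambda)$ be the least determinant of a sublattice of rank $m$. Put
$$\varepsilon_m(\Lambda)=\delta_m(\Lambda)^{1/(m+1)},\qquad \varepsilon_*(\Lambda)=\min_m\varepsilon_m(\Lambda).$$

For $R\ge1$ let $A_R(x,y)=(R^{-1/p}x,R^{-1}y)$, $K_R=A_RK$ and $\Lambda_R=A_R\mathbb Z^n$. We record three facts.

- $K_R$ is the epigraph of $R^{-1}g(R^{1/p}x)$. This function tends to $g_\infty$ locally uniformly on $\mathbb R^d$, and in $C^2_{\rm loc}$ away from $0$.
- $A_RB(0,R)$ lies in $\{|y|\le1\}$ and eventually contains any compact subset of $\{|y|<1\}$. Its intersection with $K_R$ stays in a fixed ball.
- $\det\Lambda_R=R^{-1-d/p}$, and $\Lambda_R$ has a basis of vectors of length at most $R^{-1/p}$.

Let $V$ be rational of dimension $m$. The exterior product of a basis of $V\cap\mathbb Z^n$ has length $H(V)$. Write it as $w_0+w_1\wedge r$, with $w_0,w_1$ multivectors in $r^\perp$. Then $\|w_0\|=H(V)\sigma(V)$, and $A_R$ multiplies the two terms by $R^{-m/p}$ and $R^{-1-(m-1)/p}$. Hence
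$$D_V(R)\le\det A_R(V\cap\mathbb Z^n)\le\sqrt2\,D_V(R).\tag{1}$$
Theorem 2.1 therefore states that $N_0(K,R)\asymp\varepsilon_*(\Lambda_R)^2/\det\Lambda_R$.

We use the following form of Andrews' theorem.

**Lemma 2.1** ([2, 5]). *An $m$-dimensional polytope $P$ with vertices in a translate of a lattice $\Lambda$ of rank $m$ has at most $C_m(\operatorname{vol}P/\det\Lambda)^{(m-1)/(m+1)}$ faces of each dimension.*

On $\mathbb R^m=\mathbb R^{m-1}\times\mathbb R$ define
$$u_t(x,y)=(x,\ y-\langle t,x\rangle),\qquad S_\varepsilon(x,y)=(x/\varepsilon,\ y/\varepsilon^2),$$
$$E_t(s)=\{(x,y):\|x\|\le s,\ |y-\langle t,x\rangle|\le s^2\}.$$
Thus $S_su_t$ maps $E_t(s)$ onto the fixed cylinder $E_0(1)$.

The next lemma is the non-divergence theorem of Kleinbock and Margulis, for maps that are affine in $t$, combined with Mahler's compactness criterion.

**Lemma 2.2** ([11, Theorem 5.2]). *Given $m\ge2$ and $\theta,\eta>0$, there is a compact set $\mathcal C$ of lattices of determinant $1$ in $\mathbb R^m$ with the following property. Let $B\subseteq\mathbb R^{m-1}$ be a ball, let $A\in GL_m(\mathbb R)$, and let $\Lambda$ be a lattice with $\det(A\Lambda)=1$. Suppose that $\sup_{t\in B}\det(Au_t\Lambda')\ge\theta$ for every nonzero sublattice $\Lambda'\subseteq\Lambda$. Then $Au_t\Lambda\in\mathcal C$ for all $t\in B$ outside a set of measure at most $\eta|B|$.*

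**Lemma 2.3.** *For each ball $B\subseteq\mathbb R^{m-1}$ there is $\kappa>0$ such that, for every $\varepsilon>0$ and every lattice $\Lambda'\subseteq\mathbb R^m$ of rank $i\ge1$,*
$$\sup_{t\in B}\det(S_\varepsilon u_t\Lambda')\ge\kappa\,\varepsilon^{-(i+1)}\det\Lambda'.$$

*Proof.* Write the exterior product of a basis as $w=w_0+w_1\wedge e_m$. Then $u_tw=w_0+(w_1\pm\iota_tw_0)\wedge e_m$, where $\iota_t$ denotes contraction with $t$. The map $S_\varepsilon$ multiplies the last term by $\varepsilon^{-(i+1)}$. The seminorm $w\mapsto\sup_{t\in B}\|w_1\pm\iota_tw_0\|$ vanishes only at $w=0$, so it is at least $\kappa\|w\|$. □

### 2.2 The upper bound

**Proposition 2.1.** *Let $\Lambda\subseteq\mathbb R^n$ be a lattice containing $n$ independent vectors of length at most $1$. If $T\subseteq\Lambda\cap B(0,b)$ is the vertex set of its convex hull, then*
$$|T|\le C(n,b)\,\varepsilon_*(\Lambda)^2/\det\Lambda.$$

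*Proof.* Let $v_1,\dots,v_n$ attain the successive minima $\lambda_1\le\dots\le\lambda_n\le1$ of $\Lambda$. Fix $m$, and let $V=\operatorname{span}(v_1,\dots,v_m)$ and $\Delta=\Lambda\cap V$. Minkowski's second theorem, applied to a sublattice attaining $\delta_m$, gives
$$\det\Delta\le\lambda_1\cdots\lambda_m\le C\delta_m(\Lambda).$$

The projection of $\Lambda$ onto $V^\perp$ has determinant $\det\Lambda/\det\Delta$ and covering radius at most $n$. Hence at most $C\det\Delta/\det\Lambda$ translates of $V$ meet $T$.

Consider the points of $T$ in one such translate, and let $z$ be one of them. If their convex hull has dimension less than $m$, take successive pyramids over it with apexes of the form $z+v_i$. This gives an $m$-dimensional lattice polytope in $B(0,b+1)$ of which they are all vertices. By Lemma 2.1 there are at most $C(\det\Delta)^{-(m-1)/(m+1)}$ of them.

Multiplying the two bounds gives $|T|\le C\delta_m(\Lambda)^{2/(m+1)}/\det\Lambda$ for every $m$. □

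Applied to $\Lambda_R$, this proves the upper bound in Theorem 2.1.

### 2.3 The lower bound

We show that, for a suitable $m$, the slices in the preceding proof are so far apart that each contributes its own vertices.

*Proof of the lower bound in Theorem 2.1.* Suppose that the bound fails. Then there is a sequence $R_j\to\infty$ such that, with $\Lambda_j=\Lambda_{R_j}$,
$$N_0(K,R_j)\det\Lambda_j/\varepsilon_*(\Lambda_j)^2\to0.\tag{2}$$
Pass to a subsequence on which each ratio $\varepsilon_i(\Lambda_j)/\varepsilon_*(\Lambda_j)$ converges in $[1,\infty]$. Let $m$ be the largest index with a finite limit, and write $\varepsilon=\varepsilon_m(\Lambda_j)$. Note that $\varepsilon\to0$.

Let $\Delta_j$ be a sublattice of rank $m$ and determinant $\varepsilon^{m+1}$, and let $V_j$ be its span. By minimality, $\Delta_j=\Lambda_j\cap V_j$. We may assume that $V_j\to V$. Call a translate of $V_j$ that meets $\Lambda_j$ a *slice*. The choice of $m$ has two consequences.

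(a) Every sublattice of $\Delta_j$ of rank $i\ge1$ has determinant at least $c\,\varepsilon^{i+1}$.

(b) If $m<n$, distinct slices are at distance at least $\delta_{m+1}/\delta_m=\varepsilon\,(\varepsilon_{m+1}/\varepsilon)^{m+2}$ from each other. The factor after $\varepsilon$ tends to infinity.

Choose a point $z_0$ on the graph of $g_\infty$, with $0<y<1$, whose tangent hyperplane is not parallel to $V$. This is possible because the normals at such points fill an open set. Choose orthonormal coordinates $(x',x'',y')\in\mathbb R^{m-1}\times\mathbb R^{n-m}\times\mathbb R$ centered at $z_0$, depending on $j$ and convergent as $j\to\infty$. We require that the slices have the form $x''=\text{const}$, and that the limiting $y'$-axis points into the interior of the epigraph of $g_\infty$.

By the implicit function theorem, $K_{R_j}$ is given in a fixed neighborhood of $z_0$ by $y'\ge f_j(x',x'')$. Here $f_j$ converges in $C^2$ to a function with positive definite Hessian. Hence there are fixed balls $B\subseteq\mathbb R^{m-1}$ and $B''\subseteq\mathbb R^{n-m}$ with the following property. For large $j$ and $x''\in B''$, each $t\in B$ equals $\nabla_{x'}f_j(x',x'')$ at a unique $x'$ near $0$, and the maps $t\mapsto x'$ are uniformly bi-Lipschitz. Let $z(t,x'')$ be the corresponding boundary point of $K_{R_j}$.

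By (a) and Lemmas 2.2 and 2.3, the lattice $S_\varepsilon u_t\Delta_j$ lies in a fixed compact set for all $t$ in a set $G_j\subseteq B$ of measure at least $|B|/2$. Covering radii are bounded on this compact set. So there is a constant $C_1$ with
$$\Delta_j+E_t(C_1\varepsilon)=V_j\qquad(t\in G_j).$$
When $m=1$, the ball $B$ is a single point, and this follows directly from $\det\Delta_j=\varepsilon^2$.

Fix a slice with $x''\in B''$, fix $t\in G_j$, and let $z=z(t,x'')$. By Taylor's formula, the translate of $E_t(C_1\varepsilon)$ centered $C_2\varepsilon^2$ above $z$ lies in $K_{R_j}$. It contains a point of $\Lambda_j$. Thus the tangent hyperplane at $z$, raised by $C_3\varepsilon^2$, cuts from $K_{R_j}$ a cap that contains a lattice point. By uniform convexity, the cap lies within distance $C_4\varepsilon$ of $z$. The lattice points of least height above the tangent hyperplane span a bounded face of $\operatorname{conv}(K_{R_j}\cap\Lambda_j)$. So the cap contains a vertex.

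In each slice we can select at least $c\,\varepsilon^{-(m-1)}$ such points $z$ at mutual distances greater than $2C_4\varepsilon$. By (b), points selected in different slices are also this far apart when $j$ is large. The projection of $\Lambda_j$ onto $V_j^\perp$ has covering radius tending to $0$. Therefore at least $c\,\varepsilon^{m+1}/\det\Lambda_j$ slices have $x''\in B''$.

We obtain at least $c\,\varepsilon^2/\det\Lambda_j$ distinct vertices. They lie near $z_0$, and hence in $A_{R_j}B(0,R_j)$. This contradicts (2). □

### 2.4 Algebraic directions and directions in the plane

Call $r$ *algebraic* if it is a multiple of a vector with algebraic coordinates.

**Corollary 2.1.** *Let $K$ have order $p>2$ and algebraic axis $r$. Let $m$ be the dimension of the smallest rational subspace $V_0$ containing $r$. Then $N_0(K,R)\asymp R^{\beta_m}$. The same holds for almost every unit vector $r$ in a given $m$-dimensional rational subspace $V_0$.*

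*Proof.* The subspace $V_0$ contributes a term of order $R^{\beta_m}$, and subspaces of dimension at least $m$ contribute no less in order. It remains to treat the dimensions $i<m$, so let $m\ge2$.

Fix $\omega>1/(m-1)$. We have $\operatorname{dist}(q,\mathbb Rr)\ge c\|q\|^{-\omega}$ for all nonzero $q\in\mathbb Z^n$. For $q\notin V_0$ this is clear. For $q\in V_0$ it is Schmidt's theorem on simultaneous approximation [15] in the algebraic case, and a consequence of the Borel–Cantelli lemma for almost every $r$. Hence
$$\|A_Rq\|\ge c\max\{R^{-1/p}\|q\|^{-\omega},\ \|q\|/R\}\ge cR^{-(1/p+\omega)/(1+\omega)}.$$
Put $e=1+(m-1)/p$. Letting $\omega$ decrease to $1/(m-1)$, we see that the nonzero vectors of $\Lambda_R$ have length at least $R^{-e/m-o(1)}$. Minkowski's theorem gives $\delta_i(\Lambda_R)\ge R^{-ie/m-o(1)}$. Since $i/(i+1)<m/(m+1)$,
$$\varepsilon_i(\Lambda_R)\,R^{e/(m+1)}\to\infty\qquad(i<m).\tag{3}$$
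On the other hand, $\varepsilon_m(\Lambda_R)\asymp R^{-e/(m+1)}$. So the dimensions $i<m$ do not affect the minimum. □

**Corollary 2.2.** *Let $K\subseteq\mathbb R^2$ have order $p>2$. Suppose that the slope of its axis is irrational, with irrationality exponent $\nu\in[2,\infty]$. Then*
$$\liminf_{R\to\infty}\frac{\log N_0(K,R)}{\log R}=\min\Big\{\frac{p+1}{3p},\ \frac1p+\frac{p-1}{p\nu}\Big\},\qquad \limsup_{R\to\infty}\frac{\log N_0(K,R)}{\log R}=\frac{p+1}{3p}.$$

*Proof.* By Theorem 2.1, $N_0(K,R)$ has the order of the minimum of $R^{(p+1)/(3p)}$ and the numbers $H(V)\max\{R\sigma(V),R^{1/p}\}$, where $V$ ranges over the rational lines.

If $\nu'>\nu$, then $\sigma(V)\ge cH(V)^{-\nu'}$ for all $V$. Taking a weighted geometric mean shows that each of these numbers is at least $cR^{1/p+(p-1)/(p\nu')}$. If $0<\nu'<\nu$, then $\sigma(V)\le H(V)^{-\nu'}$ for infinitely many $V$. For such a $V$, the number is at most $R^{1/p+(p-1)/(p\nu')}$ when $R^{1-1/p}=H(V)^{\nu'}$. This gives the lower limit.

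For a fixed nonzero $q\in\mathbb Z^2$ we have $\|A_Rq\|\asymp R^{-1/p}$, which is much larger than $(\det\Lambda_R)^{1/2}$. So the shortest vector of $\Lambda_R$ changes at arbitrarily large values of $R$. At such a value there are two independent shortest vectors. Hence $\delta_1\ge(\det\Lambda_R)^{1/2}$, and therefore $\varepsilon_*=\varepsilon_2$. This gives the upper limit. □

## 3 Asymptotic formula for the number of faces

Theorem 2.1 does not distinguish between the two parabolas of the introduction. To distinguish them we need the leading constant.

Let $X$ be the space of translates of lattices of determinant $1$ in $\mathbb R^n$. It is a homogeneous space of $G=SL_n(\mathbb R)\ltimes\mathbb R^n$, with invariant probability measure $\mu$. Let $Y$ be the space of lattices of determinant $1$, with invariant probability measure $\mu_Y$. For a positive definite $d\times d$ matrix $Q$, let $\Pi_Q=\{y\ge\frac12\langle x,Qx\rangle\}$. For a polytope $F$, let $x_F$ be the $x$-coordinate of its centroid.

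For $0\le k\le n-1$, define $c_{n,k}$ to be the $\mu$-mean number of $k$-faces $F$ of $\operatorname{conv}(\Pi_I\cap\Gamma)$ with $x_F\in[0,1)^d$. For a set $K$ of order $p$, put
$$a(K)=\int_{\{g_\infty\le1\}}(\det\nabla^2g_\infty)^{1/(n+1)}\,dx.$$
This is the affine surface area of the graph of $g_\infty$ below height $1$. It is finite because the integrand is homogeneous of degree greater than $-d$.

**Definition 3.1.** The vector $r$ is *$p$-admissible* in the following cases.

1. $1<p<2$, with no condition on $r$.
2. $p=2$, and $r$ lies in no proper rational subspace.
3. $p>2$, $r$ lies in no proper rational subspace, and for every $1\le m<n$ and every $C>0$, only finitely many $m$-dimensional rational subspaces $V$ satisfy
$$\sigma(V)\le C\,H(V)^{-\tau_m},\qquad \tau_m=\frac{(n+1)(p-1)}{(n-m)(p-2)}.$$

In this section we prove the following result.

**Theorem 3.1.** *The constants $c_{n,k}$ are positive and finite. Let $K$ have order $p$ and axis $r$. If $r$ is $p$-admissible, then*
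$$N_k(K,R)\sim c_{n,k}\,a(K)\,R^{\beta_n}\qquad(0\le k\le n-1).\tag{4}$$
*If $r$ is not $p$-admissible, then for all sufficiently small $\lambda>0$ the set $\lambda K$, which has the same order and axis, violates (4) for $k=0$.*

**Example 3.1.** Let $K=\{y\ge\alpha x^2\}\subseteq\mathbb R^2$, with $\alpha$ a positive integer. If $r=(0,1)$, then $N_0(K,R)\sim2\sqrt{R/\alpha}$. For *every* axis of irrational slope, however well approximable,
$$N_0(K,R)\sim c_{2,0}(2\alpha)^{1/3}\cdot2\sqrt{R/\alpha}.$$
The case $\alpha=1$ covers the two parabolas of [8]. For $K=\{y\ge x^4\}$, the axis is admissible exactly when its slope $\vartheta$ is irrational and $q^{7/2}\operatorname{dist}(q\vartheta,\mathbb Z)\to\infty$ as the integer $q$ tends to infinity.

We first express admissibility in terms of $\Lambda_R$.

**Lemma 3.1.** *The vector $r$ is $p$-admissible if and only if $\varepsilon_m(\Lambda_R)/\varepsilon_n(\Lambda_R)\to\infty$ for every $m<n$.*

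*Proof.* By (1), the condition says that $\inf_VM_V(R)\to\infty$, where $V$ ranges over the proper nonzero rational subspaces and, for $m=\dim V$,
$$M_V(R)=\frac{D_V(R)}{(\det\Lambda_R)^{(m+1)/(n+1)}}=H(V)\max\{R^{b_m}\sigma(V),R^{-a_m}\}.$$
Here
$$a_m=\frac{(n-m)(p-2)}{p(n+1)},\qquad b_m=1-\frac1p-a_m>0.$$

If $p<2$, then $a_m<0$ and the condition holds. If $p\ge2$ and $r$ lies in some such $V$, then $M_V$ is bounded and the condition fails.

In the remaining cases each individual $M_V(R)$ tends to infinity. If $p=2$, then $M_V\ge H(V)$, so the condition holds. If $p>2$, then
$$\min_{R\ge1}M_V(R)=H(V)\sigma(V)^{1/\tau_m}.$$
If, for every $C$, only finitely many of these minima are at most $C$, the condition holds. Otherwise there are subspaces $V_j$ with $H(V_j)\to\infty$ and numbers $R_j\ge1$ with $M_{V_j}(R_j)\le C$. This forces $R_j\to\infty$, so the condition fails. □

The proof of (3) is valid for all $p>1$. Taking $m=n$ there shows that almost every $r$ is admissible for every $p$. So is every algebraic $r$ whose coordinates are linearly independent over $\mathbb Q$.

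### 3.1 A local limit theorem

Fix $k$, and fix a continuous function $\psi\ge0$ on $\mathbb R^d$ with integral $1$ and support in the unit ball. For $\Gamma\in X$ put $Z(Q,\Gamma)=\sum_F\psi(x_F)$, where $F$ ranges over the $k$-faces of $\operatorname{conv}(\Pi_Q\cap\Gamma)$. The maps
$$U^Q_s(x,y)=\big(x-s,\ y-\langle Qs,x\rangle+\tfrac12\langle s,Qs\rangle\big),\qquad s\in\mathbb R^d,$$
form a unipotent subgroup of $G$ that preserves $\Pi_Q$.

**Lemma 3.2.** *We have $c_{n,k}>0$ and $\int Z(Q,\Gamma)\,d\mu(\Gamma)=c_{n,k}(\det Q)^{1/(n+1)}$.*

*Proof.* The hull $\operatorname{conv}(\Pi_Q\cap\Gamma)$ is closed by [8, Theorem 2.4]. It projects onto $\mathbb R^d$, so it has no vertical supporting hyperplane. Every other hyperplane meets $\Pi_Q$ in a bounded set. Hence the boundary of the hull is a countable union of faces that are polytopes, and there are faces of every dimension $k\le n-1$.

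The maps $U^I_s$ preserve $\mu$. So the mean distribution of the points $x_F$ for $\Pi_I$ is nonzero and translation invariant, with density $c_{n,k}$.

Let $\lambda=(\det Q)^{-1/(n+1)}$. The map $(x,y)\mapsto(\lambda^{1/2}Q^{1/2}x,\lambda y)$ belongs to $G$, takes $\Pi_Q$ to $\Pi_I$, and multiplies $x$-volume by $1/\lambda$. The formula follows. □

**Proposition 3.1.** *Let $g_j:\mathbb R^d\to\mathbb R$ be convex functions that converge in $C^2_{\rm loc}$, on an open set $O$, to a function $g_\infty$ with positive definite Hessian. Let $\Lambda_j$ be lattices whose covering radii tend to $0$, and write $\varepsilon=\varepsilon_n(\Lambda_j)$. Assume that $\varepsilon_m(\Lambda_j)/\varepsilon\to\infty$ for all $m<n$. Let $P_j=\operatorname{conv}(\operatorname{epi}g_j\cap\Lambda_j)$. Then $c_{n,k}<\infty$, and for every $\varphi\in C_c(O)$,*
$$\varepsilon^{d}\sum_F\varphi(x_F)\to c_{n,k}\int\varphi\,(\det\nabla^2g_\infty)^{1/(n+1)}dx,$$
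*where $F$ ranges over the bounded $k$-faces of $P_j$. Moreover, the diameters of the proper faces containing a point above a given compact subset of $O$ tend to $0$ uniformly.*

By a partition of unity, we may assume that $\varphi$ is supported in an open ball $\Omega_0$, and that $\Omega_0\subset\Omega_1\subset\Omega_2$ are concentric balls of distinct radii with $\overline{\Omega_2}\subseteq O$. Throughout, $j$ is large. Choose $L\ge5$ with $L^{-1}I\preceq\nabla^2g_j\preceq LI$ on $\Omega_2$. For $a\in\Omega_2$ define
$$h_a(x,y)=y-g_j(a)-\langle\nabla g_j(a),x-a\rangle,\qquad \operatorname{cap}(a,s)=\{z\in\operatorname{epi}g_j:h_a(z)\le s^2\}.$$
Suppose that $a$ lies in a fixed compact subset of $\Omega_2$ and $s$ is small. By Taylor's formula and convexity, $\operatorname{cap}(a,s)$ lies in $(a,g_j(a))+E_{\nabla g_j(a)}(Cs)$ and contains a translate of $E_{\nabla g_j(a)}(cs)$.

Let $\rho(a)$ be the least $s$ such that $\Lambda_j+E_{\nabla g_j(a)}(s)=\mathbb R^n$. Then $\rho\to0$ uniformly on $\Omega_2$ as $j\to\infty$. Since $E_t(s)\subseteq E_{t'}(s')$ whenever $s'^2\ge s^2+\|t-t'\|s$, we have
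$$\rho(b)^2\le\rho(a)^2+L\|a-b\|\rho(a).\tag{5}$$
In particular, $\rho$ is $L/2$-Lipschitz.

**Lemma 3.3.** *There are $s_0,C>0$ such that the following hold for $a\in\Omega_1$ and $\rho(a)\le s\le s_0$.*

1. *Let $F$ be a proper face of $P_j$ containing a point $z=(x,y)$ with $\|x-a\|\le s$. Then $F$ lies in a supporting hyperplane $\{h_b=\eta\}$ with $\|b-a\|\le Cs$ and $0\le\eta\le Cs^2$. Moreover, $F\subseteq\operatorname{cap}(a,Cs)$.*
2. *There are at most $C(s/\varepsilon)^d$ such faces.*

*Proof.* The set $P_j$ projects onto $\mathbb R^d$, so it has no vertical supporting hyperplane. Its lower boundary is the graph of a convex function $\ell_j$. Since the covering radii tend to $0$, $\ell_j\to g_\infty$ locally uniformly on $O$. The subgradients of $\ell_j$ therefore converge locally uniformly to $\nabla g_\infty$. It follows that a supporting hyperplane containing $F$ has slope $\nabla g_j(b)$ for some $b\in\Omega_2$ with $\|b-x\|=o(1)$. Write this hyperplane as $\{h_b=\eta\}$.

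The set $\operatorname{cap}(b,C\rho(b))$ contains a lattice point, so $\eta\le C\rho(b)^2$. Since $h_b(z)=\eta$, we get $\|x-b\|\le C\rho(b)$. By (5),
$$\|a-b\|\le s+C\big(s^2+L\|a-b\|s\big)^{1/2}.$$
Hence $\|a-b\|\le Cs$ and $\rho(b)\le Cs$. On $\operatorname{cap}(b,\sqrt\eta)$ we then have $|h_a-h_b|\le Cs^2$. This proves the first statement.

All the faces in question are faces of $\operatorname{conv}(\Lambda_j\cap\operatorname{cap}(a,Cs))$, which has volume at most $Cs^{n+1}$. After enlarging $C$, the cap contains a translate of $3E$, where $E=E_{\nabla g_j(a)}(s)$. Every translate of $E$ contains a lattice point, and no hyperplane meets all translates of $E$ inside $3E$. So this polytope is $n$-dimensional. The second statement now follows from Lemma 2.1 and $\det\Lambda_j=\varepsilon^{n+1}$. □

We next view the lattice from the boundary point above $a$. Put
$$\Phi_{j,a}(z)=\big((x-a)/\varepsilon,\ h_a(z)/\varepsilon^2\big),\qquad \Gamma_{j,a}=\Phi_{j,a}\Lambda_j\in X,\qquad Q(a)=\nabla^2g_\infty(a).$$
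The lattice underlying $\Gamma_{j,a}$ is $S_\varepsilon u_{\nabla g_j(a)}\Lambda_j$.

**Lemma 3.4.** *Let $a$ be uniformly distributed in $\Omega_1$. Then $(a,\Gamma_{j,a})$ converges in distribution to $(a,\Gamma)$, where $\Gamma$ has law $\mu$ and is independent of $a$.*

*Proof.* **Step 1: the underlying lattices.** We claim that for every ball $B\subseteq\mathbb R^d$ and every $f\in C_c(Y)$,
$$\frac1{|B|}\int_Bf(S_\varepsilon u_t\Lambda_j)\,dt\to\int f\,d\mu_Y.\tag{6}$$
Let $T_M=M^{-1/n}\operatorname{diag}(1,\dots,1,M)$. The maps $u_s$ form its expanding horospherical subgroup for $M>1$. We use the following consequence of mixing [10, Proposition 2.2.1]: as $M\to\infty$,
$$\int_{[0,1]^d}f(T_Mu_s\Lambda)\,ds\to\int f\,d\mu_Y,\tag{7}$$
uniformly for $\Lambda$ in compact subsets of $Y$.

Fix $\eta>0$, and take $\mathcal C$ from Lemma 2.2 with $\theta=1$. Choose $M$ so that the error in (7) is less than $\eta$ on $\mathcal C$. Put $\Lambda_j(t)=T_M^{-1}S_\varepsilon u_t\Lambda_j$. By Lemma 2.3, a sublattice $\Lambda'\subseteq\Lambda_j$ of rank $i<n$ satisfies
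$$\sup_{t\in B}\det(T_M^{-1}S_\varepsilon u_t\Lambda')\ge c(M,B)\,\big(\varepsilon_i(\Lambda_j)/\varepsilon\big)^{i+1}.$$
The right side exceeds $1$ for large $j$. For $i=n$ the left side is at least $1$. Hence $\Lambda_j(t)\in\mathcal C$ for all but a proportion $\eta$ of the points $t\in B$.

We have the identity
$$S_\varepsilon u_{t+\varepsilon Ms}\Lambda_j=T_Mu_s\Lambda_j(t).$$
Shifting $t$ by $\varepsilon Ms$ changes the average in (6) by $o(1)$. Averaging over $s\in[0,1]^d$ and using (7), we find that the error in (6) is at most $\eta+2\eta\sup|f|+o(1)$. This proves (6).

Substitute $t=\nabla g_j(a)$; the Jacobians converge uniformly. Then (6) gives the lemma with $Y$ in place of $X$. The map $X\to Y$ is proper, so the laws of $(a,\Gamma_{j,a})$ are tight. Any subsequential limit has conditional measures $\mu_a$ on $X$ that project to $\mu_Y$ for almost every $a$.

**Step 2: invariance.** For fixed $s$, Taylor's formula gives
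$$\Phi_{j,a+\varepsilon s}\Phi_{j,a}^{-1}\to U^{Q(a)}_s$$
uniformly in $a$. Shifting $a$ by $\varepsilon s$ does not affect the limit law. So that law is invariant under $(a,\Gamma)\mapsto(a,U_s^{Q(a)}\Gamma)$. Using rational $s$ and then continuity, we see that almost every $\mu_a$ is invariant under the one-parameter unipotent group $U=\{U^{Q(a)}_{se_1}:s\in\mathbb R\}$.

**Step 3: identification of $\mu_a$.** By Moore's ergodicity theorem, the linear part of $U$ acts ergodically on $(Y,\mu_Y)$. Hence almost every $U$-ergodic component $\mu'$ of $\mu_a$ projects to $\mu_Y$. By Ratner's measure classification theorem [13], $\mu'$ is concentrated on a single orbit of its stabilizer $G'\supseteq U$.

This orbit projects to a set of full $\mu_Y$-measure, so the Lie algebra $\mathfrak g'$ of $G'$ maps onto $\mathfrak{sl}_n$. Then $\mathfrak g'\cap\mathbb R^n$ is an $\mathfrak{sl}_n$-submodule, so it is $0$ or $\mathbb R^n$. In the first case $\mathfrak g'\cong\mathfrak{sl}_n$, and by Whitehead's lemma it fixes a point of $\mathbb R^n$. This is impossible, because $U$ translates the $x$-coordinate. Therefore $G'=G$ and $\mu'=\mu$. □

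*Proof of Proposition 3.1.* The statement about diameters follows from Lemma 3.3, since $\rho\to0$. Put
$$Z_j(a)=\sum_F\psi\big((x_F-a)/\varepsilon\big).$$
By Lemma 3.3 with $s=s_0$, only $O(\varepsilon^{-d})$ faces have $x_F\in\Omega_1$. The uniform continuity of $\varphi$ then gives
$$\varepsilon^d\sum_F\varphi(x_F)=\int\varphi(a)Z_j(a)\,da+o(1).\tag{8}$$

**Convergence in distribution.** Suppose that $a_j\to a\in\Omega_1$ and $\Gamma_{j,a_j}\to\Gamma$, where $\Gamma$ does not meet the boundary of $\Pi=\Pi_{Q(a)}$. We claim that $Z_j(a_j)\to Z(Q(a),\Gamma)$.

Write $\Gamma_{j,a_j}=W_j\Gamma$ with $W_j\to\mathrm{id}$ in $G$, and let $K'_j=W_j^{-1}\Phi_{j,a_j}(\operatorname{epi}g_j)$. The set $\Phi_{j,a_j}(\operatorname{epi}g_j)$ is the epigraph of a convex function that tends locally uniformly to $\frac12\langle x,Q(a)x\rangle$. Hence, in any fixed ball, $K'_j\cap\Gamma=\Pi\cap\Gamma$ for large $j$.

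The ratio $\rho(a_j)/\varepsilon$ depends only on the lattice underlying $\Gamma_{j,a_j}$, and it is bounded on compact subsets of $Y$. Apply Lemma 3.3 with $s$ a fixed large multiple of $\varepsilon$. It shows that the faces of $\operatorname{conv}(K_j'\cap\Gamma)$ that contribute to $Z_j(a_j)$ lie in supporting hyperplanes $y=\langle t,x\rangle+t_0$ with $t,t_0$ bounded independently of $j$. The same is true of the faces of $\operatorname{conv}(\Pi\cap\Gamma)$ with $\|x_F\|\le2$, because the subgradients of its lower boundary are locally bounded.

The parts of $\Pi$ and of $K'_j$ lying on or below such hyperplanes are contained in one fixed ball. So, for large $j$, such a hyperplane supports one hull if and only if it supports the other, and it then meets both in the same polytope. The contributing faces therefore correspond under $W_j$, and so do their centroids. This proves the claim.

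For each $a$, almost every $\Gamma$ avoids the null set $\operatorname{bd}\Pi_{Q(a)}$. By Lemma 3.4 and the extended continuous mapping theorem [16, Theorem 18.11], $\varphi(a)Z_j(a)$ converges in distribution to $\varphi(a)Z(Q(a),\Gamma)$.

**Uniform integrability.** Let $M\ge1$. Where $\rho(a)\le M\varepsilon$, Lemma 3.3 gives $Z_j(a)\le CM^d$. Let $\mathcal A=\{a\in\Omega_0:\rho(a)>M\varepsilon\}$. By the Vitali covering lemma there are disjoint balls $B(a_i,\rho(a_i)/L)\subseteq\Omega_1$, with $a_i\in\mathcal A$, whose fivefold enlargements cover $\mathcal A$. On these disjoint balls $\rho>M\varepsilon/2$, by the Lipschitz bound.

A face contributing to $Z_j$ on $\mathcal A$ has $\|x_F-a_i\|\le2\rho(a_i)$ for some $i$, and it contributes at most $\varepsilon^d$ to the integral. By Lemma 3.3,
$$\int_{\mathcal A}Z_j\le C\sum_i\rho(a_i)^d\le C\,\big|\{a\in\Omega_1:\rho(a)>M\varepsilon/2\}\big|.$$
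By the tightness in Lemma 3.4, the upper limit of the right side as $j\to\infty$ tends to $0$ as $M\to\infty$.

Thus the limit variable is integrable and the means converge. Lemma 3.2 and (8) complete the proof. □

### 3.2 Sufficiency of admissibility

*Proof of (4).* Let $r$ be $p$-admissible. By Lemma 3.1, Proposition 3.1 applies to $K_R$ and $\Lambda_R$ along any sequence $R\to\infty$, with $O=\mathbb R^d\setminus\{0\}$ and $\varepsilon^{-d}=R^{\beta_n}$. Admissible pairs $(p,r)$ exist, so this also shows that $c_{n,k}<\infty$.

We count the $k$-faces of $\operatorname{conv}(K_R\cap\Lambda_R)$ contained in $A_RB(0,R)$. The lower boundary of this hull converges locally uniformly to $g_\infty$ on all of $\mathbb R^d$. Fix a small $\eta>0$. For large $R$, the statement about diameters in Proposition 3.1 gives the following.

- Every face with $\eta\le g_\infty(x_F)\le1-\eta$ is counted.
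- Every counted face has $g_\infty(x_F)\le1+\eta$.
- A face with $g_\infty(x_F)<\eta$ contains no point above the set $\{g_\infty=2\eta\}$. It therefore lies in $\{y\le3\eta\}$.

Faces of the last kind are faces of $\operatorname{conv}(K_R\cap\Lambda_R\cap\{y\le3\eta\})$. For large $R$ this polytope is $n$-dimensional and has volume at most $C\eta^{1+d/p}$. By Lemma 2.1 it has at most $C\eta^{\beta_n}R^{\beta_n}$ faces.

Apply Proposition 3.1 to continuous functions that approximate the indicators of $\{\eta\le g_\infty\le1\pm\eta\}$ from above and below. Then let $\eta\to0$. We obtain $R^{-\beta_n}N_k(K,R)\to c_{n,k}\,a(K)$. □

### 3.3 Necessity of admissibility

*Proof of the last statement of Theorem 3.1.* Suppose that $r$ is not $p$-admissible. By Lemma 3.1 there are $m<n$ and $R_j\to\infty$ with $\varepsilon_m(\Lambda_{R_j})\le C\varepsilon_n(\Lambda_{R_j})$.

The number $N_0(\lambda K,\lambda R)$ counts the vertices of $\operatorname{conv}(K_R\cap\lambda^{-1}\Lambda_R)$ in $A_RB(0,R)$. For fixed $\lambda$ and large $j$, Proposition 2.1 applies to $\lambda^{-1}\Lambda_{R_j}$ and gives
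$$N_0(\lambda K,\lambda R_j)\le C\,\lambda^{\,n-2m/(m+1)}R_j^{\beta_n},$$
with $C$ independent of $\lambda$.

The limit function of $\lambda K$ is $\lambda^{1-p}g_\infty$. By a change of variables, formula (4) for $\lambda K$ would give
$$N_0(\lambda K,\lambda R_j)\sim c_{n,0}\,a(K)\,\lambda^{\,n-2n/(n+1)}R_j^{\beta_n}.$$
Since $m/(m+1)<n/(n+1)$, these statements are incompatible when $\lambda$ is small. □

## 4 Remarks

Theorem 2.1 counts only vertices. The slicing in Proposition 2.1 does not control faces that join different slices. We have not determined the order of $N_k$ for $k\ge1$ when the axis is not admissible. We have also not evaluated the constants $c_{n,k}$.

The converse in Theorem 3.1 concerns the small dilates of $K$. It does not exclude that a particular set with a non-admissible axis satisfies (4) by coincidence.

Finally, all the sets considered here have a one-dimensional recession cone. By [8, Theorem 3.1], a set with an interior integer point also has a non-polyhedral integer hull when its recession cone is not a rational polyhedral cone, even if the set is thin. Finding an analogue of Theorem 2.1 for such sets, starting with hyperboloids and translated circular cones, is a natural next question.
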